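# BOOSTING CRUDE VALUE APPROXIMATIONS: OPTIMAL STOPPING TO RELATIVE ERROR IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An approximate value function yields an importance sampling measure for an American option, but its errors compound over the exercise dates, and the resulting variance bound is exponential in their number $N$. We show that this growth can be avoided. Suppose that the value function is known at every state to within a factor $C$, and that single transitions can be sampled repeatedly, subject to a one-step second moment bound $B$. Then the value can be computed to relative error $\epsilon$ in expected time polynomial in $B$, $C$, $N$ and $1/\epsilon$. The bound does not depend on the state space or on how small the value is, and it holds for both maximization and minimization. It follows from a polynomial-time algorithm for stopping equations with a positive running cost and a non-negative kernel of unbounded mass. For American options we also obtain primal and dual estimators that, with high probability, are within relative error $\epsilon$ of the price on a single sampled path.

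## 1 INTRODUCTION

Simulation cannot estimate the value of a general stopping problem to small relative error without side information, because the value may come from events that are never sampled. The side information available in practice is an approximate value function. Bolia, Glasserman and Juneja (2004) show that biasing each transition by the exact value function gives a zero-variance estimator and makes the multiplicative dual of Jamshidian (2003) tight. If the value function is known only up to a factor $C$, their Proposition 2 bounds the relative variance by $C^N-1$. This is useful only when $C$ is very close to one, and it presumes that the optimal exercise rule is known. They also identify sampling from the biased transitions as the main obstacle in more complex models.

For linear problems, with no decisions to make, much cruder approximations are known to suffice. Sinclair and Jerrum (1989) boost polynomial-factor approximate counting to a fully polynomial scheme. Rohatgi et al. (2025) and Zhu and Lu (2026) develop related guarantees for sampling guided by imperfect value functions. No such result holds for general control problems. On a binary decision tree whose leaves all pay 1, except possibly one that pays 2, a factor-two approximation carries no information.

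For optimal stopping, Chen and Goldberg (2018) achieve additive error $\epsilon$ for bounded payoffs at cost $\exp(O(\epsilon^{-2}))N^{O(1/\epsilon)}$. They obtain relative error for maximization when the pathwise maximum has a bounded coefficient of variation, and they ask for general conditions that give relative error for minimization. AmaniHamedani et al. (2026) treat maximization with finitely supported rewards of arbitrary range. They assume exact transition probabilities and exact conditional expectations of the pathwise maximum, and their running time is polynomial in $N^{1/\epsilon+\log^*N}(1/\epsilon)^{1/\epsilon^2}$ and the input size.

In this paper we prove a boosting theorem for optimal stopping. Given a one-step sampler of polynomially bounded relative variance, any polynomial-factor approximation of the value function gives a fully polynomial relative-error scheme, for either sign of the objective. The approximation need not be a martingale or supermartingale, no exercise rule is supplied, and the biased transitions need not be available. To our knowledge, polynomial dependence on $N$ under these hypotheses is new even for fixed $C$ and $\epsilon$.

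Dividing by the approximation makes the values bounded, but the transition kernel is then no longer stochastic. In the minimization problem its mass can grow exponentially, and the unknown stopping rule determines which part of that mass matters. The sampling measure and the stopping rule must therefore be learned together. We do this through logarithmically many exact changes of measure, each of which increases the work by only a constant factor.

Several ingredients have precedents. Adaptive learning of zero-variance measures for linear problems appears in Kollman et al. (1999), and successive multiplicative corrections in Heng et al. (2020). Sampling coarse corrections more heavily than fine ones is the multilevel idea of Giles (2008), applied to Bellman equations by Beck et al. (2023). One step uses a constant-depth random tree, as in Broadie and Glasserman (1997).

Section 2 states the results and reduces them to one weighted stopping equation. Section 3 solves that equation, and Section 4 gives applications.

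## 2 MATHEMATICAL FRAMEWORK

Let $(X_n:0\le n\le N)$, $N\ge1$, be a Markov process on a standard Borel space, with the date included in the state. Let $P$ be its transition operator, set to zero at date $N$, and let $g\ge0$ be the payoff. The supremum and infimum of $E[g(X_\tau)]$ over stopping times satisfy

$$J^+=\max(g,PJ^+),\qquad J^-=\min(g,PJ^-)$$

before date $N$, and both equal $g$ at date $N$. Write $J$ for either one. We call $h$ a *guide* if, at every state,

$$J\le h\le CJ<\infty. \tag{1}$$

At a state $x$ before date $N$ with $h(x)>0$, a *one-step sampler* returns a next state $X'$ and a weight $\ell\ge0$. We require $E[\ell\phi(X')]=P\phi(x)$ for every $\phi\ge0$ that vanishes where $h$ does, and

$$E[(\ell h(X'))^2]\le B\,(h(x)+Ph(x))^2. \tag{2}$$

Biasing the transition by $h$ gives $B=1$. Ordinary simulation, with $\ell=1$, qualifies whenever $h(X')$ has a bounded one-step coefficient of variation.

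The constants $B,C\ge1$ are known. The sampler may be called repeatedly and independently at any state already generated. A call to the sampler, an evaluation of a given function, a uniform random number and an elementary real operation each cost one unit.

### 2.1 Main Result

**Theorem 1** *There is an absolute constant $\gamma$ with the following property. Let $J$ be $J^+$ or $J^-$, assume (1) and (2), and let $\epsilon,\zeta\in(0,1)$. At any state $x$ one can compute $\hat J$ such that $|\hat J-J(x)|\le\epsilon J(x)$ with probability at least $1-\zeta$, at expected cost at most*

$$(2BCN/\epsilon)^\gamma\log(2/\zeta).$$

*For $J^+$, condition (1) may be replaced by*

$$g\le h<\infty,\qquad P^kh\le Ch\quad\text{for all }k, \tag{3}$$

*and the error bound is then $\epsilon h(x)$.*

Condition (3) can be checked without knowing $J^+$.

### 2.2 Stopping Problems with Weights

Theorem 1 follows from the next result, in which neither the mass of the kernel nor the horizon enters the cost.

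**Theorem 2** *Consider a state space with finitely many dates. At a state $x$, a simulator returns a state $X'$ of the next date and a weight $Z\ge0$ with $EZ^2\le B(1+EZ)^2<\infty$. At the last date $Z=0$. Put $K\phi(x)=E[Z\phi(X')]$. Let $o$ and $c$ be given functions with values in $[\mu,1]$, where $\mu>0$, and let*

$$u=\min(o,\;c+Ku). \tag{4}$$

*Then $u(x)$ can be computed to relative error $\epsilon$, with probability at least $1-\zeta$, at expected cost at most $(2B/(\mu\epsilon))^{\gamma'}\log(2/\zeta)$, where $\gamma'$ is an absolute constant.*

We call $o$ the obstacle and $c$ the running cost. Comparisons between solutions, subsolutions and supersolutions are always by backward induction. In particular, $u$ is monotone and homogeneous in $(o,c)$. Perturbing these functions by factors in $[1-\epsilon,1+\epsilon]$ therefore changes $u$ by a factor in the same range.

**Proof of Theorem 1 from Theorem 2** Under either hypothesis $J$ vanishes where $h$ does, so we work on $\{h>0\}$. Set $Z=\ell h(X')/h(x)$ and $v=J/h$. Condition (2) is the required moment bound.

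*Minimization.* Let $o=\min(g,h)/h\in[1/C,1]$. Since $J\le h$, we have $v=\min(o,Kv)$ before date $N$ and $v=o$ at date $N$. Take $c=\epsilon/(CN)$ before date $N$ and $c=1$ at date $N$. Before date $N$ we have $c\le\epsilon v/N$, so induction gives $v\le u\le(1+\epsilon)v$. Now apply Theorem 2.

*Maximization.* Since $J^+$ is a supermartingale, (1) implies (3). It suffices to assume (3) and then replace $\epsilon$ by $\epsilon/C$. Let

$$G=\sum_{k=0}^NP^kh/h,\qquad L=2C(N+1).$$

Then $1\le G\le L/2$ and $G=1+KG$. Thus $G/L$ solves (4) with $o=1$ and $c=1/L$, and Theorem 2 estimates $G$ at any state. Since $v=\max(g/h,Kv)$, the function $(2G-v)/L$ solves (4) with

$$o=(2G-g/h)/L\in[1/L,1],\qquad c=2/L.$$

To each newly generated state attach an independent estimate of $o$, clipped to $[1/L,1]$, with target relative error $\epsilon'=\epsilon/(10L)$. If these estimates were conditioned on being accurate, they would define an instance of (4) on an enlarged state space. Its value would be within relative error $\epsilon'$ of $(2G-v)/L$. Theorem 2 solves this instance to relative error $\epsilon'$, with probability $0.9$, within a polynomial expected cost $T$.

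Run that algorithm with the unconditioned estimates, each failing with probability at most $1/(100T)$, and abort after $10T$ operations. By coupling, it succeeds with probability at least $0.7$. Taking a median of independent runs and combining it with an estimate of $G(x)$ gives $v(x)$ to additive error $\epsilon$. □

## 3 PROPOSED METHODOLOGY

This section proves Theorem 2. We first reduce to weights that are known before the transition.

Let $\Lambda=4B/(\epsilon\mu^3)$, and let $K_\Lambda$ use the weight $\min(Z,\Lambda)$. With $s=\max(1,Ku)$ we have $EZ\le s/\mu$, hence $E(Z/s)^2\le4B/\mu^2$. Therefore

$$K_\Lambda u\ge E[\min(Z/s,\Lambda)u(X')]\ge\min(Ku,1)-\epsilon\mu.$$

So $u$ is a subsolution of the truncated problem with running cost $(1+\epsilon)c$. Truncation thus changes the value by a factor of at most $1+\epsilon$.

Now split each transition in two. From $x$, move with weight $\Lambda$ to the intermediate state $(X',Z)$. Give that state obstacle 1 and running cost $\epsilon\mu/\Lambda$, and move from it to $X'$ with weight $\min(Z,\Lambda)/\Lambda$. This has the effect of raising $c(x)$ by at most $\epsilon\mu$.

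After redefining $\mu$ and $\epsilon$, it remains to solve

$$u=\min(o,c+Wu),\qquad W(x,dx')=w(x)\Pi(x,dx'),$$

where $w\ge0$ can be evaluated and the Markov kernel $\Pi$ can be sampled.

### 3.1 A Sequence of Importance Sampling Measures

Let $k=\lceil\log_2(1/\mu)\rceil$, and define

$$o_j=\max(o,2^{-j}),\qquad c_j=\max(c,2^{-j}),\qquad\eta_j=\min(1,2^{k-j}).$$

Let $u_j=\min(o_j,c_j+Wu_j)$. Then $u_0=1$, and $u_j=u$ for $j\ge k$. Both $u_{j+1}/u_j$ and $c_{j+1}/c_j$ lie in $[e^{-\eta_j},1]$.

At level $j$ we construct an approximation $f_j>0$ to $u_j$. Define

$$e^{\beta_j}=\frac{c_j+Wf_j}{f_j},\qquad a_j=\frac{e^{\beta_j}-1}{\eta_j},\qquad\alpha_j=\min(a_j,1).$$

The associated importance sampling chain has transitions

$$P_j(x,dx')=\frac{W(x,dx')f_j(x')}{c_j(x)+Wf_j(x)}.$$

With the remaining probability it is absorbed at a *sink* $x^\dagger$. For any function $U$ and running cost $c'$,

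$$\frac{c'+WU}{f_j}=e^{\beta_j}P_j\rho,\qquad\text{where }\rho(x)=\frac{U(x)}{f_j(x)},\quad\rho(x^\dagger)=\frac{c'(x)}{c_j(x)}. \tag{5}$$

A *coin* $p$ is a randomized subroutine that succeeds at $x$ with probability $p(x)$, independently across calls. On success we say that it *marks* $x$. Its expected cost at $x$ is $\mathrm{cost}(p)(x)$.

Level $j$ comes with a *barrier coin* $b_j$. Let $\tau_j$ be the first time $t\ge0$ at which $b_j$ marks the chain $P_j$. For $\chi\ge0$ put

$$\|\chi\|_j=\sup_xE_x\sum_{0\le t\le\tau_j}\chi(X_t),$$

where the sum ends at absorption and sinks contribute zero. Note that $\|b_j\|_j\le1$. We maintain

$$|\log(f_j/u_j)|\le\eta_j,\qquad\beta_j\ge0,\qquad\alpha_j/2\le b_j\le4\alpha_j. \tag{6}$$

At level 0, take $f_0=1$ and $b_0=\min(w,1)$.

To pass to level $j+1$, we construct a coin $p_j\ge b_j$ and a random payoff $Y_j(x)$. The payoff has mean $\phi_j(x)$ and takes values in

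$$I_j=[e^{-3\eta_j},e^{\eta_j}],\qquad|I_j|\le11\eta_j.$$

Run $P_j$ from $x$ to the first state marked by $p_j$, possibly $x$ itself, and collect $Y_j$ there. If the chain is first absorbed at a sink, collect the corresponding value of $c_{j+1}/c_j$. Let $\rho_j(x)$ be the expected amount collected and $q_j=P_j\rho_j$. We set $f_{j+1}=f_j\rho_j$, so that

$$\rho_j=p_j\phi_j+(1-p_j)q_j,\qquad e^{\beta_{j+1}}=e^{\beta_j}q_j/\rho_j. \tag{7}$$

For an absolute constant $\kappa\ge1$, we also maintain

$$p_j\le\kappa b_{j+1},\qquad\|\chi\|_{j+1}\le\kappa\|\chi\|_j\quad\text{for all }\chi\ge0. \tag{8}$$

Nothing is tabulated. Each object is a subroutine that calls earlier levels, and paths are generated incrementally.

Let $\sigma_j$ be the supremum, over starting states, of the expected cost of generating a $P_j$ path through its first barrier mark at a positive time, or through absorption. Put

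$$\chi_j=\mathrm{cost}(p_j)+p_j\,\mathrm{cost}(Y_j),\qquad T_j=\sigma_j+\|\mathrm{cost}(b_j)\|_j+\|\chi_{j-1}\|_{j-1},$$

omitting the last term for $j=0$. Since $(1-b_0)w/(1+w)\le1/2$, we have $\|1\|_0\le2$ and $T_0=O(1)$.

Below, $A$ denotes an absolute constant that may change between formulas. We write $\Sigma_j$ for a quantity of the form $\sum_{i\le j}A^{j+1-i}T_i$. Our aim is to construct level $j+1$ with

$$T_{j+1}\le\Sigma_j. \tag{9}$$

From now on, levels $0,\dots,j$ are assumed to have been constructed.

### 3.2 Evaluating the Current Approximation

**Proposition 1** *Let $R\ge2$. Each of the following can be done with failure probability at most $1/R$.*

*(a) Estimate $\log f_j(x)$ within $\eta_j/R$, at expected cost $R^A\Sigma_j$.*

*(b) Given a coin $p\ge b_j$ with $p(x)>0$, estimate $p(x)$ to relative error $1/R$ and $\beta_j(x)$ within $\eta_jp(x)/R$. The expected cost $r(x)$ satisfies*

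$$\|pr\|_j\le R^A\big(\|\mathrm{cost}(p)\|_j+(1+\|p\|_j)\Sigma_j\big).$$

*(c) Once $p=p_j$ and $Y_j$ are defined, do the same for $\beta_{j+1}(x)$, with $\|\chi_j\|_j$ added to $\Sigma_j$.*

**Proof** By (7),

$$\log f_j=\sum_{i<j}\log\rho_i,\qquad\beta_j=\log(1+w)-\sum_{i<j}\log\Big(1+\frac{p_i(\phi_i-q_i)}{q_i}\Big).$$

The arguments of the logarithms in the sums lie in $[e^{-4},e^4]$, and we clip their estimates to this range. Note that $\eta_i\le2^{j-i}\eta_j$ and, by (8), $p_i\le\kappa^{j-i}p$. Let $R_i=AR(4\kappa)^{j-i}$. Sample sizes are rounded up.

Since $p_i\ge b_i$, a variable in $I_i$ with mean $\rho_i(x)$ or $q_i(x)$ can be sampled at expected cost at most $\sigma_i+\|\chi_i\|_i\le T_i+T_{i+1}$. By Chebyshev's inequality, an average of $R_i^3$ samples has error at most $11\eta_i/R_i$, except with probability $1/R_i$. Summing over $i$ proves (a).

For (b), toss $p$ at $x$ until $AR^3$ successes occur, and let $t$ be the number of tosses. Then $Et=AR^3/p$. Except with probability $1/(2R)$, this estimates $p$ as required and $t\ge1/p$.

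With $\hat q_i$ obtained as above, average $tR_i^3$ independent copies of $\mathbf 1\{p_i\text{ marks }x\}(Y_i-\hat q_i)$. On the preceding good events, this estimates $p_i(\phi_i-q_i)$ with bias at most $11\eta_ip_i/R_i$ and variance at most $121\eta_i^2p_ip/R_i^3$. Hence the $i$th logarithm has error $O(\eta_i\kappa^{j-i}p/R_i)$, except with probability $O(1/R_i)$. The errors and failure probabilities sum to the required bounds.

The cost satisfies

$$r\le R^A\Big(\Sigma_j+\frac{\mathrm{cost}(p)+\sum_{i<j}A^{j-i}\chi_i}{p}\Big).$$

Multiply by $p$ and use $\|\chi_i\|_j\le\kappa^{j-i}T_{i+1}$. For (c), include the term $i=j$. □

### 3.3 Thinning the Exercise Opportunities

Until level $j+1$ is complete, write $u,o,c$ for $u_{j+1},o_{j+1},c_{j+1}$, and $\eta$ for $\eta_j$. For a coin $p$, define

$$u^p=p\min(o,V)+(1-p)V,\qquad V=\min(c+Wu^p,\;e^{3\eta}u). \tag{10}$$

This is the value when stopping is allowed only at marked states, with a cap that is used only in the analysis. It decreases as $p$ increases, and $u^1=u$.

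We want a coin that marks few states and nearly preserves the value. The idea is to discard an opportunity when simulated continuations reliably offer one at least as good. Along a path, the opportunities that are never matched later form a sequence of records, and rounding bounds the number of records.

**Proposition 2** *Let $i\le j$, $d=j+1-i$ and $\delta=\eta/(80d)$. Given a coin $p$ with $\|p\|_i\le n$, where $n\ge2$, there is a coin $p'$ such that*

$$u^{p'}\le e^{4\delta}u^p,\qquad\|p'\|_i\le A_0^d,$$

$$\|\mathrm{cost}(p')\|_i\le(n2^d)^A\big(\|\mathrm{cost}(p)\|_i+\Sigma_i\big).$$

*The numerical constant $A_0$ does not depend on $n$ or $\kappa$.*

**Proof** Write $f,b,P$ for $f_i,b_i,P_i$, and let $y=o/f$. Set

$$\Delta=(d+3)\eta_i,\qquad D=6\Delta e^\Delta,\qquad m=\lceil De^\Delta/\delta\rceil,\qquad\omega=\frac1{nm(1+mn)}.$$

The ratios $u/f$, $e^{3\eta}u/f$ and $c/c_i$ all lie in $[e^{-\Delta},e^\Delta]$.

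*Construction.* To draw a *label* at $x$, use Proposition 1(a) to obtain an estimate $l$ of $\log y(x)$ that is within $\delta$ except with probability $\omega$. The label is

$$\hat y=\exp\big(\delta(\lceil l/\delta\rceil+2)\big).$$

When $l$ is accurate, $e^\delta y\le\hat y\le e^{4\delta}y$. Call a label *admissible* if it lies in $[e^{-\Delta},e^{\Delta+4\delta}]$. There are at most $2\Delta/\delta+5$ admissible values.

A *trial* for the value $v$ runs $P$ from $x$ up to and including time $\tau_i$. At each state after $x$ it tosses $p$, and it draws a label if the state is marked. The trial *fails* if it finds no label at most $v$.

The coin $p'$ first tosses $p$, and it can mark $x$ only if $p$ does. In that case it marks $x$ outright with probability $1/n$. Otherwise it draws a label $\hat y$. It then marks $x$ if $\hat y$ is admissible and at least one of $m$ independent trials for $\hat y$ fails.

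*Number of marks and cost.* Consider one path up to $\tau_i$, with its $p$-marks and labels. The admissible labels that are not followed by a smaller or equal label form a strictly increasing sequence. So there are at most $2\Delta/\delta+5$ of them. By the Markov property, a given label is of this kind with conditional probability equal to the failure probability of a trial. A union bound over the $m$ trials gives

$$\|p'\|_i\le1+m(2\Delta/\delta+5)\le A_0^d,$$

where we used $\eta_i\le1$ and $\eta_i/\delta\le80d2^d$.

A trial has expected cost at most $T_i+\|\mathrm{cost}(p)\|_i$ plus the cost of $n$ labels. This gives the stated cost bound.

*Accuracy.* Call a label *ideal* if it is drawn conditionally on $l$ being accurate. Let $U$ solve (10) with $\min(o,V)$ replaced by $E\min(f\hat y,V)$, where $\hat y$ is ideal. Then $u\le U\le e^{4\delta}u^p$. Writing $\rho=U/f$ and $z=\min(c+WU,e^{3\eta}u)/f$, we have

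$$\rho=z-pE(z-\hat y)^+.$$

It suffices to prove

$$pE(z-\hat y)^+\le p'(z-y)^+, \tag{11}$$

because $U$ is then a supersolution of (10) for $p'$.

Fix an admissible $v$. Let $F_v(x)$ be the failure probability of a trial with ideal labels. Let $\pi(x)$ be the probability that $x$ is marked and receives an ideal label at most $v$. With $F_v=1$ and $\pi=0$ at sinks,

$$F_v=b+(1-b)P[(1-\pi)F_v].$$

We claim that

$$z\le v+DF_v. \tag{12}$$

Suppose this holds at the next date. At that date $\rho\le\pi v+(1-\pi)z\le v+D(1-\pi)F_v$, and the last bound on $\rho$ also holds at sinks. By (5) and (6),

$$z\le\min(e^{\beta_i}P\rho,e^\Delta)\le P\rho+2\Delta e^\Delta\alpha_i\le P\rho+4\Delta e^\Delta b.$$

Also $z\le e^\Delta\le v+2\Delta e^\Delta$. Combining these two bounds with weights $1-b$ and $b$ proves (12).

Both sides of (11) vanish unless $p>0$ and $\Gamma:=z-y>0$. In that case every ideal label at $x$ is admissible, $\Gamma\le D$, and

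$$\hat y-y\ge\delta e^{-\Delta}\ge D/m.$$

If $\hat y<z$, then (12) gives

$$(1-F_{\hat y})^m\le\frac1{1+m(z-\hat y)/D}\le\frac{\hat y-y}{\Gamma}.$$

Put $S=E\min(\Gamma,\hat y-y)$. It follows that $\Gamma E(1-F_{\hat y})^m\le S$ and $\Gamma\le mS$.

Given a $p$-mark, the procedure draws at most $1+mn$ labels in expectation. Its real and ideal versions can therefore be coupled to agree except with probability $\omega(1+mn)$. Hence

$$(1-p'/p)\Gamma\le(1-1/n)\big(S+\omega(1+mn)mS\big)\le S.$$

Since $E(z-\hat y)^+=\Gamma-S$, this is (11). □

Applying Proposition 2 at every earlier level would cost $\exp(O(j^2))$. We apply it only at the distances

$$d_s=\min(2^s,j+1),\qquad s=\lceil\log_2(j+1)\rceil,\dots,1,0,$$

in that order, with $i_s=j+1-d_s$. The first input is $p=1$ at level 0, for which $n=2$. At each later stage, (8) and $d_{s+1}\le2d_s$ allow us to take $n=(\kappa A_0)^{2d_s}$.

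Since $\sum_s1/d_s\le2$, the value increases by a total factor of at most $e^{\eta/10}$. Let $S_s$ be the level-$i_s$ norm of the cost of the coin produced at stage $s$. Then

$$S_s\le A^{d_s}(S_{s+1}+\Sigma_{i_s}),$$

with an $O(1)$ initial value. Since $d_0+\dots+d_s\le3d_s$, we obtain $S_0\le\sum_sA^{3d_s}\Sigma_{i_s}\le\Sigma_j$.

Let $M=25000$. Define $p=p_j$ to succeed when the last coin, or any of $2M$ independent tosses of $b_j$, succeeds. With $n_0=A_0+2M$, we have $p\ge b_j$ and

$$u^p\le e^{\eta/10}u,\qquad\|p\|_j\le n_0,\qquad p\ge M\alpha_j(1-p),\qquad\|\mathrm{cost}(p)\|_j\le\Sigma_j. \tag{13}$$

### 3.4 Correcting the Approximation

We now drop the subscript $j$ from $f,P,\beta,a,b,I$ and the norm. Put

$$\rho_\circ=u/f,\qquad\bar y=\min(o/f,e^\eta),\qquad\lambda=1+\eta a/p,\qquad\theta=\frac1{5Mn_0}.$$

Where $p=0$ we have $a=0$, and we set $\lambda=1$. Thus $p\lambda+1-p=e^\beta$, so $\lambda$ concentrates the growth factor $e^\beta$ on the marked states. Extend $\rho_\circ$ to sinks as in (5). Then

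$$e^{-2\eta}\le\rho_\circ\le\bar y\le e^\eta,\qquad\rho_\circ\le e^\beta P\rho_\circ.$$

For $\phi$ with values in $I$, let $H\phi$ be the expected amount collected in Section 3.1 when marks pay $\phi$. Let $Q\phi=PH\phi$, and define

$$\Phi\phi=(1-\theta)\min(\bar y,\lambda Q\phi)+\theta e^{-3\eta}.$$

This map preserves $I$. In the metric $\sup|\log(\phi/\phi')|$, the map $Q$ is non-expansive, so $\Phi$ contracts by the factor $1-\theta e^{-4}$. Let $\phi^*$ be its fixed point, and set

$$\rho^*=H\phi^*,\qquad q^*=Q\phi^*,\qquad m^*=\min(\bar y,\lambda q^*).$$

The pull toward $e^{-3\eta}$ acts at every mark. The next proposition shows that its effect does not accumulate.

**Proposition 3** *We have $|\log(\rho^*/\rho_\circ)|\le\eta/10$ and $m^*-\phi^*\ge\theta\eta/25$.*

**Proof** For the upper bound we show that $\rho^*\le u^p/f$. Suppose this holds at the next date. With $V$ as in (10), $z=V/f$ satisfies $z\ge\min(e^\beta q^*,e^\eta)\ge q^*$. Since $\phi^*\le m^*$,

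$$\rho^*\le\min(e^\beta q^*,e^\eta)\le z,\qquad\rho^*\le p\,o/f+(1-p)z.$$

Together these give $\rho^*\le u^p/f\le e^{\eta/10}\rho_\circ$.

For the lower bound, let $\psi(x)=E_x\sum_{t\le\tau_j}p(X_t)$, with $\psi=0$ at sinks. Then $p\le\psi\le n_0$ and $\psi=p+(1-b)P\psi$. Since $b\le4a$,

$$e^\beta P\psi-\psi=(\eta a+b)P\psi-p\le5n_0a-p.$$

Define

$$\underline\rho=0.99\rho_\circ+0.01e^{-3\eta}-11\theta\eta\psi.$$

Our constants satisfy $55\theta n_0=11/M\le0.01e^{-3}$. Therefore

$$e^\beta P\underline\rho-\underline\rho\ge11\theta\eta p,\qquad\underline\rho\le\rho_\circ-11\eta/M-11\theta\eta p. \tag{14}$$

We show by induction that $\rho^*\ge\underline\rho$. This holds at sinks. At other states, $\phi^*\ge m^*-11\theta\eta$, and there are two cases.

If $m^*=\lambda q^*$, then $\rho^*\ge e^\beta P\rho^*-11\theta\eta p$. The first part of (14) completes the step.

Otherwise $m^*=\bar y<\lambda q^*$. When $a\le1$, (13) gives

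$$(1-p)(\bar y-q^*)\le(1-p)(\lambda-1)q^*\le e\eta/M.$$

When $a>1$, it gives $1-p\le1/M$, and so $(1-p)(\bar y-q^*)\le11\eta/M$. In either event $\rho^*\ge\bar y-11\eta/M-11\theta\eta p$. The second part of (14) completes the step.

Finally,

$$\underline\rho/\rho_\circ\ge1-0.04\eta-11e^2\theta n_0\eta\ge1-\eta/20\ge e^{-\eta/10}.$$

It follows that $m^*\ge e^{-2.1\eta}$. Hence $m^*-\phi^*=\theta(m^*-e^{-3\eta})\ge\theta\eta/25$. □

We approximate $\phi^*$ by a nested simulation of constant depth. Only states with $p>0$ need be considered. Let $Y^{(0)}=1$, and define

$$Y^{(t+1)}(x)=(1-\theta)\min(\tilde y,\tilde\lambda\tilde q)+\theta e^{-3\eta},$$

with the following ingredients.

- The variable $\tilde y$ estimates $\bar y$ by Proposition 1(a), and is clipped to $I$.
- The variable $\tilde\lambda$ estimates $\lambda$ by Proposition 1(b), and is clipped to $[1,e^{4\eta}]$.
- The variable $\tilde q$ averages $R^2$ independent runs. Each collects $Y^{(t)}$ at the first mark after $x$, or the sink value.

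Clipping $\lambda$ at $e^{4\eta}$ does not change $\Phi$. On the good event of Proposition 1(b), the error in $\lambda$ is $O((\eta+\lambda-1)/R)$ before clipping, and hence $O(\eta/R)$ after clipping when $R$ is large. All three variables range over intervals of length $O(\eta)$, so each has mean absolute error $O(\eta/R)$. By contraction,

$$\sup|\log(EY^{(t)}/\phi^*)|\le4\eta(1-\theta e^{-4})^t+O(\eta/(\theta R)).$$

Choose absolute constants $t$ and $R$ so that $Y_j=Y^{(t)}$ satisfies

$$\sup|\log(\phi_j/\phi^*)|\le\theta\eta/300. \tag{15}$$

By Proposition 1 and (13),

$$\|p\,\mathrm{cost}(Y^{(t+1)})\|\le\Sigma_j+n_0R^2\big(\sigma_j+\|\mathrm{cost}(p)\|+\|p\,\mathrm{cost}(Y^{(t)})\|\big).$$

The depth is constant, so

$$\|\chi_j\|_j\le\Sigma_j. \tag{16}$$

### 3.5 Updating the Sampling Measure

**Proposition 4** *For $f_{j+1}=f_j\rho_j$, there are a barrier coin and an exact path generator for which (6) holds at level $j+1$, and (8) and (9) hold.*

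**Proof** Write $\phi,\rho,q$ for $\phi_j,\rho_j,q_j$. Proposition 3 and (15) give

$$|\log(f_{j+1}/u)|\le\eta/2\le\eta_{j+1},\qquad\lambda q-\phi\ge\frac{\theta\eta}{25}-\frac{2e\theta\eta}{300}\ge\frac{\theta\eta}{50}.$$

By (7),

$$a_{j+1}=\frac{p(\lambda q-\phi)}{\rho\,\eta_{j+1}}=\frac{\eta aq+p(q-\phi)}{\rho\,\eta_{j+1}}.$$

The first expression is at least $\theta p/150$. The second is at most $2e^3(ea+11p)$. Since $p\ge\alpha_j/2$, we conclude that $\beta_{j+1}\ge0$ and

$$\theta p/150\le\alpha_{j+1}\le700p.$$

*Barrier coin.* The ratio $\alpha_{j+1}/(700p)$ lies between a positive absolute constant and 1. Proposition 1(c), with a sufficiently large constant $R$, gives an estimate in $[0,1]$ whose mean is within a factor 2 of this ratio.

Toss $p$. On success, compute this estimate and succeed with that probability. Let $b_{j+1}$ succeed if any of 1400 independent repetitions does. Then

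$$\alpha_{j+1}/2\le1-e^{-\alpha_{j+1}}\le b_{j+1}\le4\alpha_{j+1}.$$

In particular $p\le300b_{j+1}/\theta$. By (13) and (16), $\|\mathrm{cost}(b_{j+1})\|_j\le\Sigma_j$.

*Path generator.* Including transitions to sinks, we have $P_{j+1}(x,dx')=P_j(x,dx')\rho(x')/q(x)$. From $x_0$, run $P_j$ to the first $p$-mark at a positive time, or to absorption. Accept this segment with probability $e^{-\eta}$ times the amount collected, and repeat until acceptance. The acceptance probability is at least $e^{-4}$.

An accepted segment that ends at a marked state $x_s$ has law

$$\prod_{t=1}^sP_{j+1}(x_{t-1},dx_t)\;\prod_{t=1}^{s-1}\frac{(1-p)q}{\rho}(x_t)\;\frac{p\phi}{\rho}(x_s).$$

For a segment that ends at a sink, the last factor is omitted. By (7), this is exactly the law of $P_{j+1}$ stopped by a coin of probability

$$p\phi/\rho\le300e^4b_{j+1}/\theta.$$

Concatenating segments therefore generates $P_{j+1}$.

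The expected number of segments needed to reach the first $b_{j+1}$-mark at a positive time, or absorption, is at most $1+300e^4/\theta$. Given the earlier segments, each has expected cost at most $e^4(\sigma_j+\|\chi_j\|_j)$. Its law is dominated by $e^4$ times the proposal law, so it contributes at most $e^4\|\chi\|_j$ to the expected sum of any $\chi\ge0$. The starting state contributes at most $\|\chi\|_j$. Thus (8) holds with

$$\kappa=1+e^4(1+300e^4/\theta),$$

and $\sigma_{j+1}\le\kappa(\sigma_j+\|\chi_j\|_j)$. Together with (16) and the bound on $\mathrm{cost}(b_{j+1})$, this proves (9). □

The constants are fixed in the order $A_0,M,n_0,\theta,\kappa$, followed by the sample sizes and $A$. None depends on $j$.

**Proof of Theorem 2** By induction, (9) gives $T_j\le(2A)^jT_0$. Take $j=k+\lceil\log_2(4/\epsilon)\rceil$. Then $u_j$ is the required solution and $\eta_j\le\epsilon/4$. Proposition 1(a) with $R=4$ estimates it to relative error $\epsilon$ with probability at least $3/4$. The expected cost is exponential in $j$, hence polynomial in $1/(\mu\epsilon)$. A median of $O(\log(2/\zeta))$ runs completes the proof. □

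## 4 APPLICATIONS

### 4.1 Primal and Dual Estimators

Under the zero-variance measure, the primal and dual estimators both equal the price on every path (Bolia, Glasserman and Juneja 2004, Proposition 1). A crude guide suffices to reproduce this approximately.

**Proposition 5** *Let $J=J^+$, assume (1) and (2), and let $J(x_0)>0$. At expected cost polynomial in $B,C,N,1/\epsilon$ and $1/\zeta$, one can generate a path with weights $L_n$ and an exercise time $\tau$ with the following properties.*

*(a) The variable $L_\tau g(X_\tau)$ is unbiased for the value of a randomized exercise rule, and $E\max_nL_ng(X_n)\ge J(x_0)$.*

*(b) With probability at least $1-\zeta$,*

$$(1-\epsilon)J(x_0)\le L_\tau g(X_\tau)\le\max_nL_ng(X_n)\le(1+\epsilon)J(x_0).$$

*In particular, the rule earns at least $(1-\zeta)(1-\epsilon)J(x_0)$. It can be executed at the same polynomial cost.*

**Proof** Let $L_0=1$. At $x$, draw $m$ pairs $(X'_i,\ell_i)$. Estimate each $J(X_i')$ by Theorem 1, and clip the estimate $\hat J_i$ to $[h(X_i')/C,h(X_i')]$. Let

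$$\hat Q=m^{-1}\sum_i\ell_i\hat J_i.$$

Move to $X_i'$ with probability proportional to $\ell_i\hat J_i$, and multiply the weight by $\hat Q/\hat J_i$. If $\hat Q=0$, all later weights are zero. This weighted step is unbiased for $P$ on functions that vanish where $h$ does.

The rule exercises at date $N$, where $h=0$, or when $g\ge\hat Q'$, where $\hat Q'$ is an independent copy of $\hat Q$. Applying unbiasedness to this rule and to an optimal rule gives (a).

Let $\xi=\epsilon/(10N)$. By (1) and (2), $E(\ell J(X'))^2\le4BC^2J(x)^2$. With polynomial sample sizes, the following therefore hold at all dates with probability at least $1-\zeta$: each $\hat J_i$ has relative error at most $\xi$, and both $\hat Q$ and $\hat Q'$ are within $\xi J(x)$ of $PJ(x)$.

On this event, each step multiplies $L_nJ(X_n)$ by at most $(1+\xi)/(1-\xi)$. Before $\tau$ we have $PJ\ge(1-\xi)J$, so the factor is at least $(1-2\xi)/(1+\xi)$. At $\tau$ we have $g\ge(1-\xi)J$. Since $g\le J$ always, (b) follows. □

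### 4.2 European Prices as Guides

The sum of the European prices over the remaining dates satisfies

$$J^+\le\sum_kP^kg\le(N+1)J^+.$$

Suppose that these prices can be approximated within a polynomial factor at every state, and that the resulting guide has a sampler satisfying (2) with polynomial $B$. Then the American price has a fully polynomial relative-error scheme, however far the option is out of the money.

As an example, consider the Bayesian stopping problem of AmaniHamedani et al. (2026). A hidden model is drawn from a known prior on a finite list. Given the model, the rewards are independent with specified finite distributions. The sum above is computed from the posterior, and the biased transition is sampled by enumeration, so $B=1$ and $C=N+1$.

Proposition 5 then gives a $(1-\epsilon)$-optimal policy in expected time polynomial in the input size and $1/\epsilon$. In their Theorem 3, the exponent of $N$ grows with $1/\epsilon$ and, in general, with an iterated logarithm of the input size.

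### 4.3 Exercise under Exponential Utility

A holder with risk aversion $\nu>0$ and monetary payoff $r(x)$ minimizes $E[e^{-\nu r(X_\tau)}]$. The certainty equivalent is $-\nu^{-1}\log J^-$ with $g=e^{-\nu r}$, so additive accuracy for it requires relative accuracy for $J^-$.

Suppose that an approximation to the certainty equivalent has error at most $D_1$ at every state and changes by at most $D_2$ in one step. Exponentiating and rescaling it gives a guide with $C=e^{2\nu D_1}$. Ordinary simulation satisfies (2) with $B=e^{2\nu D_2}$. Theorem 1 therefore gives the certainty equivalent within $\epsilon/\nu$ at cost polynomial in $e^{\nu(D_1+D_2)}$, $N$ and $1/\epsilon$. The range of $r$ does not enter.

## 5 CONCLUDING REMARKS

We have shown that the errors of a value function approximation need not compound over the exercise dates. Given a one-step sampler of polynomially bounded relative variance, a polynomial-factor approximation is enough to solve the stopping problem to any relative accuracy in fully polynomial time.

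The result concerns complexity, and we report no experiments. The exponent produced by the proof is very large, and the guide must be valid at every state. It remains open to obtain a practical exponent, to allow guides that are accurate only on average, as regression estimates typically are, and to extend the relative-error result to two-player stopping games.
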